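\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}_\alpha}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\mFDR}{\mathrm{mFDR}}
\newcommand{\mFNR}{\mathrm{mFNR}}
\newcommand{\opt}{\mathsf{FNR}^*_n}
\newcommand{\mopt}{\mathsf{mFNR}^*_n}
\newcommand{\GCM}{\mathsf{GCM}_n}
\newcommand{\oracle}{\delta_{\mathrm{OR}}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Bern}{\mathrm{Bern}}

\begin{document}
\title{Large-scale Multiple Testing under Arbitrary Gaussian Correlation: Fundamental Limits and Phase Transitions}
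\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent tests, Nie and Wu showed that the optimal tradeoff between the false discovery rate (FDR) and the false non-discovery rate (FNR) converges to the greatest convex minorant of the tradeoff between their marginal versions. They extended this to Gaussian noise whose covariance tends to a multiple of the identity, and left strong dependence open. We prove the convex minorant formula for Gaussian noise with an \emph{arbitrary} correlation matrix. With $n$ hypotheses, it holds up to an error $O(n^{-1/40})$, uniformly in the matrix, at all signal strengths outside a set of Lebesgue measure at most $2n^{-1/40}$. An oracle that randomizes between two fixed numbers of rejections attains the optimum to the same accuracy. The exceptional set cannot be removed: at a phase transition the optimal FNR can tend to zero while the convex minorant stays positive. Extensions cover random effect sizes and stationary processes, including hidden Markov models.
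\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and problem formulation}

The test statistics of a large study are rarely independent. Dependence makes error control harder, but it also carries information, since one statistic can reveal part of the noise in another. We ask how well the best procedure can do when this information is fully used.

Let $\theta\in\{0,1\}^n$ be a random vector of labels, with $\theta_i=0$ for a null, and let $X$ be the data. Their joint law is known. A decision rule $\delta\in\{0,1\}^n$ is a possibly randomized function of $X$, and $\delta_i=1$ denotes a rejection. Its false discovery rate \cite{BH95} and false non-discovery rate \cite{GW02} are
\[
\FDR(\delta)\triangleq\E\left[\frac{\sum_i\delta_i(1-\theta_i)}{1\vee\sum_i\delta_i}\right],\qquad
\FNR(\delta)\triangleq\E\left[\frac{\sum_i(1-\delta_i)\theta_i}{1\vee\sum_i(1-\delta_i)}\right].
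\]
The problem raised by Genovese and Wasserman \cite{GW02} is to determine
\[
\opt(\alpha)\triangleq\inf\{\FNR(\delta):\FDR(\delta)\le\alpha\}.
\]

\subsection{mFDR and the convex minorant formula}

The marginal rates $\mFDR$ and $\mFNR$ are the corresponding ratios of expected counts, with $0/0=0$. Put
\[
\mopt(\alpha)\triangleq\inf\{\mFNR(\delta):\mFDR(\delta)\le\alpha\},
\]
and let $\GCM$ be the greatest convex minorant (GCM) of $\mopt$ on $[0,1]$. The marginal problem is solved, with or without dependence, by comparing the local false discovery rates (Lfdr)
\[
W_i\triangleq\Prob(\theta_i=0\mid X),\qquad i=1,\dots,n,
\]
with a fixed threshold \cite{SC07,SC09,XCML11}. For the FDR, Heller and Rosset \cite{HR21} showed that the most powerful rule uses a threshold that depends on all the data.

The closest earlier work is that of Nie and Wu. When the pairs $(\theta_i,X_i)$ are iid, $\mopt$ does not depend on $n$. Their main theorem \cite[Theorem 1]{NW23} states that in this case
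\begin{equation}\label{eq:NW}
\opt(\alpha)-\GCM(\alpha)\to0,
\end{equation}
and that the limit is attained by a random choice between two thresholds. They also treat a fixed number of non-nulls and outline the case of $m$-dependent labels. For correlated noise they consider the following model.

\begin{example}[Gaussian mixture model with correlated noise]
Let $\mu>0$, and let $\Sigma$ be positive semidefinite with $\Sigma_{ii}\le1$ for all $i$. We observe
\begin{equation}\label{eq:model}
X=\mu\theta+Z,\qquad Z\sim\N(0,\Sigma)\text{ independent of }\theta.
\end{equation}
\end{example}

For iid labels and unit variances, \cite{NW23} proves \eqref{eq:NW} when $\|\Sigma-I\|_{\rm sp}\to0$. The proof replaces $W_i$ by $\Prob(\theta_i=0\mid X_i)$, so it applies only when the correlation has no asymptotic value. That paper poses the strongly dependent case as an open problem. It also asks whether the formula holds for hidden Markov models.

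\subsection{Main results}

We impose no further condition on $\Sigma$. It may be singular, and it may have eigenvalues of order $n$. On the labels we assume that, for some $\kappa\ge1$,
\begin{equation}\label{eq:labels}
\mathrm{var}(g(\theta))\le\kappa n\quad\text{for every $g:\{0,1\}^n\to\mathbb R$ that is $1$-Lipschitz in Hamming distance.}
\end{equation}
The martingale decomposition of the variance gives $\kappa=1$ for independent labels. It gives $\kappa=(1-|r|)^{-2}$ for a Markov chain whose transition matrix has second eigenvalue $r\in(-1,1)$.

Let $\delta^{[k]}$ reject the $k$ hypotheses with the smallest Lfdr. Consider the rules $\delta^{[K]}$ in which $K$ is drawn \emph{independently of the data}. The oracle $\oracle(\alpha)$ is one that minimizes the FNR among these rules subject to $\FDR\le\alpha$. This is a linear program over a simplex with one constraint, so we may take $K$ to have at most two values. Define
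\[
\Delta_n(\alpha)\triangleq\max\big\{|\opt(\alpha)-\GCM(\alpha)|,\ |\FNR(\oracle(\alpha))-\GCM(\alpha)|\big\}.
\]
Thus $\Delta_n(\alpha)\to0$ means both that \eqref{eq:NW} holds and that the oracle is asymptotically optimal. In model \eqref{eq:model} we display $\mu$ as an argument when needed. The minimum mean squared error (MMSE) is $\mmse_n(\mu)\triangleq\frac1n\E\|\theta-\E[\theta\mid X]\|^2$.

\begin{theorem}[Optimal FDR control under arbitrary correlation]\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:labels}, and let $\epsilon=n^{-1/40}$. The following hold for all $n$, all $\Sigma$ and all $\alpha\in(0,1]$, with a constant $C$ depending only on $\kappa$.
\begin{enumerate}
\item[(a)] There is a set $\mathcal E\subset(0,\infty)$ of Lebesgue measure at most $2\epsilon$, not depending on $\alpha$, such that
\[
\Delta_n(\alpha;\mu)\le C\epsilon/\alpha\qquad\text{for all }\mu\notin\mathcal E.
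\]
\item[(b)] For every $\mu>3\epsilon$,
\[
\GCM(\alpha;\mu+3\epsilon)-C\epsilon/\alpha\le\opt(\alpha;\mu)\le\GCM(\alpha;\mu-3\epsilon)+C\epsilon/\alpha.
\]
\item[(c)] For every $\mu>0$, with $s=n^{-3/20}$,
\[
\Delta_n(\alpha;\mu)\le\frac C\alpha\Big[\mmse_n(\mu)-\mmse_n((1+s)\mu)+(1+\mu^{-1})s\Big]^{1/5}.
\]
\end{enumerate}
\end{theorem}

Suppose that $\GCM(\alpha;\mu)$ converges for each $\mu$ along a sequence of models. The limit is monotone in $\mu$, so by (b), $\opt(\alpha;\mu)$ has the same limit for all but countably many $\mu$. By (c), the formula can fail at a given $\mu$ only if the MMSE drops abruptly there, which is a first-order phase transition. The next theorem shows that such failures occur.

\begin{theorem}[Failure at a phase transition]\label{thm:counter}
Let the labels be iid $\Bern(\pi_1)$, where $\pi_1=1-\pi_0\in(0,1)$. For every $\mu>0$ and $\alpha\in(0,\pi_0)$ there are positive definite matrices $\Sigma_n$ with unit diagonal such that
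\[
\lim_{n\to\infty}\opt(\alpha;\mu)=0<\lim_{n\to\infty}\GCM(\alpha;\mu).
\]
\end{theorem}

The main step towards Theorem~\ref{thm:main} is a concentration inequality for the whole Lfdr vector (Proposition~\ref{prop:conc}). The difficulty is that this vector can be extremely sensitive to the data. We couple an atypical data set to a typical one, and show that their difference carries only $o(n)$ nats of information about the labels. So little information is worth no more than a slight increase in $\mu$.

The coupling adapts Marton's transportation method \cite{Mar86}. Studying a posterior through a small amount of side information is an established idea \cite{Mon08,KM10}. Among concentration results of this type, Barbier and Panchenko \cite{BP22} prove concentration of all multioverlaps for exchangeable models with an added perturbation, assuming concentration of the free energy. Chen and Issa \cite{CI25} prove overlap concentration in tensor models at points of differentiability of the free energy. Proposition~\ref{prop:conc} concerns the unperturbed model and needs neither symmetry nor a limiting free energy. For regression with isotropic random design, Ahn, Lin and Mei \cite{ALM22} predict the limiting power of Lfdr rules by the replica heuristic.

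\subsection{An explicit limit for factor models}

For some strongly correlated models the limit is explicit and holds at every $\mu$. The following result is proved in Appendix~\ref{app:factor}.

\begin{proposition}\label{prop:factor}
In model \eqref{eq:model} with iid $\Bern(\pi_1)$ labels, suppose that the eigenvalues of $\Sigma_n$ satisfy $\frac1n\sum_j|\log(\lambda_j(\Sigma_n)/\sigma_0^2)|\to0$ for some $\sigma_0>0$. Then for every $\mu>0$ and $\alpha\in(0,1]$ we have $\Delta_n(\alpha)\to0$. Moreover, $\opt(\alpha)$ has the same limit as for independent tests of $\N(0,1)$ against $\N(\mu/\sigma_0,1)$.
\end{proposition}

This contains the case $\|\Sigma_n-I\|_{\rm sp}\to0$. It also covers $\sigma_0^2I$ plus a positive semidefinite matrix of rank $k=o(n)$, for which Jensen's inequality bounds the average by $\frac kn\log\frac{n}{k\sigma_0^2}$. For instance, equicorrelation $\rho\in(0,1)$ has the effect of multiplying $\mu$ by $(1-\rho)^{-1/2}$.

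\subsection{Organization}

Section~\ref{sec:prelim} reduces \eqref{eq:NW} to concentration of the empirical distribution of the Lfdr. Section~\ref{sec:proofs} proves Theorems~\ref{thm:main} and~\ref{thm:counter}. Section~\ref{sec:ext} treats random effect sizes and stationary processes, and Section~\ref{sec:discussion} lists what remains open. The appendix contains the deferred proofs.

\section{Preliminaries}\label{sec:prelim}

In this section the joint law of $(\theta,X)$ is arbitrary. Throughout, $\alpha\in(0,1]$, logarithms are natural, and $|x|_n\triangleq\|x\|/\sqrt n$. We write $\mathcal W_p$ for the Wasserstein distance of order $p$.

\subsection{Auxiliary definitions and lemmas}

For a probability measure $\nu$ on $[0,1]$ with quantile function $Q_\nu$, let
\[
L_\nu(u)\triangleq\int_0^uQ_\nu,\qquad a_\nu(u)\triangleq\frac{L_\nu(u)}u,\qquad b_\nu(u)\triangleq1-\frac{L_\nu(1)-L_\nu(u)}{1-u},
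\]
with $a_\nu(0)=b_\nu(1)=0$. These are the functions $a$ and $b$ of \cite{NW23}. The first is nondecreasing, the second is nonincreasing, and both are continuous on $(0,1)$. Put $g_\nu(c)\triangleq\int(c-w)_+\,\nu(dw)$. If $W\sim\nu$, then
\begin{equation}\label{eq:bathtub}
L_\nu(u)=\min_{B\sim\Bern(u)}\E[WB]=\max_{c\in[0,1]}\{cu-g_\nu(c)\},
\end{equation}
where the minimum is over couplings. Indeed, $WB\ge cB-(c-W)_+$, with equality when $B$ thresholds $W$ at a $u$-quantile $c$, randomizing at ties. Consequently
\begin{equation}\label{eq:d}
\|L_\nu-L_{\nu'}\|_\infty\le d(\nu,\nu')\triangleq\|g_\nu-g_{\nu'}\|_\infty\le\mathcal W_1(\nu,\nu').
\end{equation}
In particular, weak convergence implies convergence in $d$. The empirical distributions of $w,w'\in[0,1]^n$ are at distance at most $|w-w'|_n$. Define
\[
\psi_\nu(\lambda)\triangleq\inf_{u\in[0,1]}\{b_\nu(u)+\lambda a_\nu(u)\},\qquad
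\T[\psi]\triangleq\sup_{0\le\lambda\le1/\alpha}\{\psi(\lambda)-\lambda\alpha\}.
\]
The next two lemmas are proved in Appendices~\ref{app:psi} and~\ref{app:chain}.

\begin{lemma}\label{lem:psi}
(a) For $0\le\lambda\le1/\alpha$, we have $|\psi_\nu(\lambda)-\psi_{\nu'}(\lambda)|\le\frac4\alpha\|L_\nu-L_{\nu'}\|_\infty^{1/2}$.

(b) If $\nu$ is the empirical distribution of $n$ points and $\lambda\ge0$, the infimum defining $\psi_\nu(\lambda)$ is attained in $\{0,1/n,\dots,1\}$.
\end{lemma}

\begin{lemma}\label{lem:chain}
Let $\nu$ be a random probability measure on $[0,1]$ with mean $\bar\nu$. If $\E|\int\phi\,d(\nu-\bar\nu)|\le\rho$ for every $1$-Lipschitz $\phi$, then $\E\,d(\nu,\bar\nu)\le C_0\rho^{4/5}$ for a universal constant $C_0$.
\end{lemma}

\subsection{Optimal FDR and mFDR control in dual form}

Let $\nu_n$ be the empirical distribution of $W_1,\dots,W_n$, and let $\bar\nu_n\triangleq\E\nu_n$. The two problems differ only in where the expectation is taken. The ranking and Lagrangian arguments below follow \cite{HR21,NW23}.

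\begin{lemma}\label{lem:dual}
We have $\opt(\alpha)=\T[\E\psi_{\nu_n}]$ and $\GCM(\alpha)=\T[\psi_{\bar\nu_n}]$. Moreover,
\begin{equation}\label{eq:gap}
\Delta_n(\alpha)\le\frac4\alpha\sqrt{\E\,d(\nu_n,\bar\nu_n)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi:[0,1]\to[0,1]$ satisfy $\phi(1)=0$, and put $\phi^\circ(\lambda)=\inf_z\{\phi(z)+\lambda z\}$. The GCM of $\phi$ is nonincreasing with values in $[0,1]$. It therefore has a supporting line at $\alpha$ with slope in $[-1/\alpha,0]$, and its value at $\alpha$ is $\T[\phi^\circ]$. We apply this three times.

First take $\phi=\opt$, which is convex because rules can be mixed. Here $\phi^\circ(\lambda)=\inf_\delta\{\FNR(\delta)+\lambda\FDR(\delta)\}$. Condition on $(X,\delta)$ and let $k=\sum_i\delta_i$. The expected false discovery and non-discovery proportions are at least $a_{\nu_n}(k/n)$ and $b_{\nu_n}(k/n)$, with equality for $\delta^{[k]}$. Minimizing over $k$ for each $X$ and using Lemma~\ref{lem:psi}(b) gives $\phi^\circ=\E\psi_{\nu_n}$.

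Next take $\phi=\mopt$. For an independent uniform index $j$ we have $W_j\sim\bar\nu_n$. By \eqref{eq:bathtub}, a rule with $\E\delta_j=u$ has $\mFDR\ge a_{\bar\nu_n}(u)$ and $\mFNR\ge b_{\bar\nu_n}(u)$. A common threshold attains both bounds. Hence $\phi^\circ=\psi_{\bar\nu_n}$.

Finally take the convex function $\phi(z)=\FNR(\oracle(z))$. Let $\tilde\nu_n$ be the empirical distribution of the expected order statistics of $(W_i)$, so that $L_{\tilde\nu_n}=\E L_{\nu_n}$. The rule $\delta^{[k]}$ has FDR $a_{\tilde\nu_n}(k/n)$ and FNR $b_{\tilde\nu_n}(k/n)$. Hence $\phi^\circ=\psi_{\tilde\nu_n}$.

By \eqref{eq:d}, $\|L_{\tilde\nu_n}-L_{\bar\nu_n}\|_\infty\le\E\|L_{\nu_n}-L_{\bar\nu_n}\|_\infty\le\E\,d(\nu_n,\bar\nu_n)$. Now \eqref{eq:gap} follows from Lemma~\ref{lem:psi}(a) and Jensen's inequality.
\end{proof}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

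Let $A=\Sigma^{1/2}$ and $\gamma=\N(0,I_n)$. For $t>0$ let
\[
V_t=\theta+t^{-1/2}AZ_1,\qquad Z_1\sim\gamma\text{ independent of }\theta,
\]
and let $P_t$ be the law of $(\theta,V_t)$. Thus $(\theta,X/\mu)\sim P_{\mu^2}$. Write $\mmse(\theta\mid O)=\E|\theta-\E[\theta\mid O]|_n^2$ and $M(t)=\mmse(\theta\mid V_t)$. A weaker observation can be simulated from a stronger one by adding noise. Hence $M$, $\opt$ and $\GCM$ are nonincreasing in the signal strength.

We use two published results.
\begin{itemize}
\item The I-MMSE identity \cite{GSV05}: for a bounded random vector $\xi$ and an independent standard Brownian motion $B$, $I(\xi;h\xi+B_h)=\frac12\int_0^h\E\|\xi-\E[\xi\mid r\xi+B_r]\|^2\,dr$.
\item Talagrand's inequality \cite{Tal96}: $\mathcal W_2^2(\eta,\gamma)\le2\KL(\eta\|\gamma)$ for every law $\eta$ on $\mathbb R^n$.
\end{itemize}

The first lemma compares side information with an increase in signal strength.

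\begin{lemma}\label{lem:side}
Let $S$ be any random element defined jointly with $(\theta,V_t)$. For every $h>0$,
\[
\mmse(\theta\mid V_t,S)\ge M(t+h)-\frac1n\sqrt{\frac{2\,\tr(\Sigma\,\Cov\,\theta)\,I(\theta;S\mid V_t)}h}.
\]
Under \eqref{eq:labels}, $\tr(\Sigma\,\Cov\,\theta)\le2\kappa n$.
\end{lemma}

\begin{proof}
Let $Y_r=r\theta+AB_r$, where the Brownian motion $B$ is independent of $(\theta,V_t,S)$. The statistic $(tV_t+Y_r)/(t+r)$ is sufficient for $\theta$ in $(V_t,Y_r)$, so $\mmse(\theta\mid V_t,Y_r)=M(t+r)$. Put
\[
D_r=\E[\theta\mid V_t,S,Y_r]-\E[\theta\mid V_t,Y_r].
\]
The projection of $\theta$ on $\ker A$ is a function of $V_t$, so $D_r$ lies in the range of $A$. Let $A^+$ be the pseudoinverse. Given $V_t$, observing $Y_r$ is equivalent to observing $A^+Y_r$, which is $rA^+\theta$ plus a standard Brownian motion in that range.

Apply the I-MMSE identity conditionally on $V_t$ and conditionally on $(V_t,S)$, and subtract. Orthogonality and the chain rule give
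\begin{align}
\frac12\int_0^h\E\|A^+D_r\|^2\,dr&=I(\theta;Y_h\mid V_t)-I(\theta;Y_h\mid V_t,S)\notag\\
&=I(\theta;S\mid V_t)-I(\theta;S\mid V_t,Y_h)\le I(\theta;S\mid V_t).\label{eq:immse}
\end{align}
Since $D_r$ is an increment of a martingale closed by $\theta$, we have $\E\|AD_r\|^2\le\tr(\Sigma\,\Cov\,\theta)$. Also $\|D_r\|^2=\langle AD_r,A^+D_r\rangle$. By Cauchy--Schwarz and \eqref{eq:immse},
\begin{equation}\label{eq:integrated}
\int_0^h\big(\E\|D_r\|^2\big)^2\,dr\le2\,\tr(\Sigma\,\Cov\,\theta)\,I(\theta;S\mid V_t).
\end{equation}
Choose $r\in[0,h]$ at which the integrand is at most its average. The first claim follows from
\[
\mmse(\theta\mid V_t,S)\ge\mmse(\theta\mid V_t,S,Y_r)=M(t+r)-\E|D_r|_n^2\ge M(t+h)-\E|D_r|_n^2.
\]

The second claim uses the sign-rounding argument behind the $\pi/2$ theorem \cite{Nes98}. Increasing the diagonal of $\Sigma$ can only increase the trace, so assume $\Sigma_{ii}=1$. Let $\zeta$ be the vector of signs of $Z\sim\N(0,\Sigma)$. Since $\E[\zeta Z^\top]=\sqrt{2/\pi}\,\Sigma$, the matrix $\E[\zeta\zeta^\top]-\frac2\pi\Sigma$ is the covariance of $\zeta-\sqrt{2/\pi}\,Z$, and so is positive semidefinite. Therefore
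\[
\tr(\Sigma\,\Cov\,\theta)\le\tfrac\pi2\E[\zeta^\top(\Cov\,\theta)\zeta]\le\tfrac\pi2\kappa n,
\]
by \eqref{eq:labels} applied to $x\mapsto\langle\zeta,x\rangle$ for each fixed $\zeta$.
\end{proof}

The second lemma simulates any bounded change of measure with little side information.

\begin{lemma}\label{lem:couple}
Assume \eqref{eq:labels}. Let $s\in(0,1]$ and $t_1=(1+s)t$, and let $f\le2$ be a probability density with respect to $P_t$. One can define $(\theta,V_{t_1})\sim P_{t_1}$, $(\theta',V')\sim fP_t$ and $S$ on one probability space so that $V'$ is a function of $(V_{t_1},S)$ and
\[
\E\|\theta-\theta'\|_1\le\sqrt{\kappa n},\qquad I(\theta;S\mid V_{t_1})\le I_*\triangleq\frac4s+\sqrt{\kappa n}\log n.
\]
\end{lemma}

\begin{proof}
Represent $V_t$ as $\theta+t_1^{-1/2}A(Z_1+\sqrt sZ_2)$, with independent $Z_1,Z_2\sim\gamma$. Reweight the law of $(\theta,Z_1,Z_2)$ by $f(\theta,V_t)$, and let $(\theta',Z_1',Z_2')$ have the resulting law. With
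\[
V'=\theta'+t_1^{-1/2}A(Z_1'+\sqrt sZ_2'),
\]
we have $(\theta',V')\sim fP_t$. Put
\[
K_1=\E\,\KL(P_{Z_1'\mid\theta'}\|\gamma),\qquad K_2=\E\,\KL(P_{Z_2'\mid\theta',Z_1'}\|\gamma).
\]
The chain rule and $f\le2$ give $K_1+K_2\le\log2$.

For $1$-Lipschitz $g$, the bound $|f-1|\le1$ and \eqref{eq:labels} give
\[
\E g(\theta')-\E g(\theta)=\E[(f-1)(g(\theta)-\E g(\theta))]\le\sqrt{\kappa n}.
\]
By Kantorovich duality we can couple $\theta$ and $\theta'$ with $\E\|\theta-\theta'\|_1\le\sqrt{\kappa n}$. Given $(\theta,\theta')$, draw $(Z_1,Z_1')$ from a $\mathcal W_2$-optimal coupling of $\gamma$ and $P_{Z_1'\mid\theta'}$. Then $Z_1$ is independent of $\theta$, and $\E\|Z_1'-Z_1\|^2\le2K_1$ by Talagrand's inequality. Given $\Xi=(\theta,\theta',Z_1,Z_1')$, draw $Z_2'$ from $P_{Z_2'\mid\theta',Z_1'}$. Set $V_{t_1}=\theta+t_1^{-1/2}AZ_1$ and
\[
\xi=\theta'-\theta,\qquad w=(Z_1'-Z_1)/\sqrt s,\qquad R=Z_2'+w,\qquad S=(\xi,R).
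\]
Then $V'=V_{t_1}+\xi+\sqrt{s/t_1}\,AR$. Since $(\theta,V_{t_1})$ is a function of $\Xi$,
\[
I(\theta;S\mid V_{t_1})\le H(\xi)+I(\Xi;R).
\]

The weights $n^{-\|x\|_1}$ on $\{-1,0,1\}^n$ sum to $(1+2/n)^n\le e^2$. Gibbs' inequality therefore gives $H(\xi)\le2+\sqrt{\kappa n}\log n$.

If a law $\eta$ has mean $m$, then $\|m\|^2\le\mathcal W_2^2(\eta,\gamma)\le2\KL(\eta\|\gamma)$. Its translate $\eta_w$ by a vector $w$ thus satisfies
\[
\KL(\eta_w\|\gamma)=\KL(\eta\|\gamma)+\langle m,w\rangle+\tfrac12\|w\|^2\le2\KL(\eta\|\gamma)+\|w\|^2.
\]
Applying this conditionally on $\Xi$, we get
\[
I(\Xi;R)\le\E\,\KL(P_{R\mid\Xi}\|\gamma)\le2K_2+\E\|w\|^2\le2K_2+2K_1/s\le2/s.\qedhere
\]
\end{proof}

We now combine the two lemmas.

\begin{proposition}[Concentration of the Lfdr vector]\label{prop:conc}
Assume \eqref{eq:model} and \eqref{eq:labels}. Let $t=\mu^2$, $s\in(0,1]$, and
\[
J=M(t)-M((1+2s)t),\qquad e_1=\sqrt{\frac\kappa n},\qquad e_2=2\sqrt{\frac{\kappa I_*}{nst}}.
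\]
For every $F:[0,1]^n\to\mathbb R$ that is $1$-Lipschitz with respect to $|\cdot|_n$, the vector $W=(W_1,\dots,W_n)$ satisfies
\[
\E|F(W)-\E F(W)|\le5\sqrt{J+e_1+e_2}.
\]
\end{proposition}

\begin{proof}
Let $m(v)=\E[\theta\mid V_t=v]$, so that $W=\mathbf 1-m(X/\mu)$. Let $\ell(x,v)=|x-m(v)|_n^2$, which has mean $M(t)$ under $P_t$. Fix a density $f\le2$, take the coupling of Lemma~\ref{lem:couple}, and put $\hat\theta=\E[\theta\mid V_{t_1},S]$. Lemma~\ref{lem:side}, applied at $t_1$ with $h=st$, gives
\begin{equation}\label{eq:hat}
\E|\theta-\hat\theta|_n^2\ge M(t)-J-e_2.
\end{equation}
Obtain $V$ from $V_{t_1}$ by adding noise independent of everything else, so that $(\theta,V)\sim P_t$. We show that both $m(V)$ and $m(V')$ are close to $\hat\theta$.

The added noise does not change the conditional expectation $\hat\theta$. By orthogonality and \eqref{eq:hat},
\begin{equation}\label{eq:typical}
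\E|m(V)-\hat\theta|_n^2=M(t)-\E|\theta-\hat\theta|_n^2\le J+e_2.
\end{equation}
The vector $m(V')$ is a function of $(V_{t_1},S)$, and changing one label changes $\ell$ by at most $1/n$. Hence
\begin{equation}\label{eq:tilted}
0\le\E|m(V')-\hat\theta|_n^2=\E\ell(\theta,V')-\E|\theta-\hat\theta|_n^2\le\int(f-1)\ell\,dP_t+J+e_1+e_2.
\end{equation}
The function $2-f$ is also a density bounded by $2$. Applying \eqref{eq:tilted} to it shows that $\int(f-1)\ell\,dP_t\le J+e_1+e_2$. Returning to $f$, we get $\E|m(V')-\hat\theta|_n^2\le2(J+e_1+e_2)$. Together with \eqref{eq:typical}, this gives
\begin{equation}\label{eq:close}
\E|m(V')-m(V)|_n\le(1+\sqrt2)\sqrt{J+e_1+e_2}.
\end{equation}

Finally let $E=\{F(W)>\E F(W)\}$ and choose $f=1+\mathbf 1_E-\Prob(E)$. Then
\[
\tfrac12\E|F(W)-\E F(W)|=\E[(f-1)F(W)]=\E F(\mathbf 1-m(V'))-\E F(\mathbf 1-m(V)).
\]
The claim follows from \eqref{eq:close} and $2(1+\sqrt2)<5$.
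\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $s=n^{-3/20}=\epsilon^6$, and let $C$ denote constants depending only on $\kappa$. Then $I_*\le Cn^{11/20}$, so $e_1+e_2\le C(1+\mu^{-1})s$. Since $1+2s\le(1+s)^2$,
\[
J\le J_s(\mu)\triangleq\mmse_n(\mu)-\mmse_n((1+s)\mu).
\]
If $\phi$ is $1$-Lipschitz, then $F(w)=\frac1n\sum_i\phi(w_i)$ is $1$-Lipschitz with respect to $|\cdot|_n$. Proposition~\ref{prop:conc} and Lemma~\ref{lem:chain} give
\[
\E\,d(\nu_n,\bar\nu_n)\le C\big[J_s(\mu)+(1+\mu^{-1})s\big]^{2/5}.
\]
Part (c) now follows from \eqref{eq:gap}.

The estimators $\frac12\mathbf 1$ and $X/\mu$ show that $\mmse_n(\mu)\le\min\{1/4,\mu^{-2}\}$. This bound integrates to $1$, so
\[
\int_0^\infty J_s(\mu)\,d\mu=\frac s{1+s}\int_0^\infty\mmse_n(\mu)\,d\mu\le\epsilon^6.
\]
By Markov's inequality, $\mathcal E=(0,\epsilon)\cup\{\mu:J_s(\mu)>\epsilon^5\}$ has measure at most $2\epsilon$. Outside $\mathcal E$, the bracket in (c) is at most $3\epsilon^5$. This proves (a).

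Each of the intervals $[\mu-3\epsilon,\mu]$ and $[\mu,\mu+3\epsilon]$ contains a point outside $\mathcal E$. Applying (a) at these points and using monotonicity in $\mu$ proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}

We make the noise exponentially small in one generic direction. The data in that direction act as a hash of $\theta$, as in Slepian--Wolf coding \cite{SW73}. Related all-or-nothing transitions occur in sparse regression \cite{GZ17,RXZ19}. We tune the precision so that the hash reveals $\theta$ with probability about $1-\omega$, where $\omega=\alpha/\pi_0$, and otherwise leaves the Lfdr almost unchanged.

\emph{Step 1: an auxiliary experiment.} Let $Y\mid\theta\sim\N(\mu\theta,I)$. The posterior $p$ of $\theta$ given $Y$ is a product measure; call its mean $m^0$. The variable $-\log p(\theta)$ is a sum of $n$ iid terms, with mean $h_0>0$ and standard deviation $\varsigma\in(0,\infty)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define
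\[
\sigma=\exp\big(-nh_0+\varsigma\sqrt n\,\Phi^{-1}(\omega)\big),\qquad\Lambda=\log\frac{p(\theta)}\sigma,\qquad\chi=\mathbf 1\{\Lambda>0\}.
\]
By the central limit theorem,
\begin{equation}\label{eq:clt}
\Prob(\chi=0)\to\omega,\qquad\Prob\big(n^{1/4}\le|\Lambda|\le n^{3/4}\big)\to1.
\end{equation}
Independently draw $v$ uniformly from $[1,2]^n$ and $N\sim\N(0,1)$. Put $T=\mu\langle v,\theta\rangle+\sigma N$. Let $q$ be the posterior of $\theta$ given $(Y,T,v)$, and let $m$ be its mean.

For $x\ne\theta$, the variable $\langle v,\theta-x\rangle$ has conditional density at most $1$ given $(\theta,Y,N)$. Also
\[
q(x)\le\frac{q(x)}{q(\theta)}=\frac{p(x)\,\varphi(N+\mu\langle v,\theta-x\rangle/\sigma)}{p(\theta)\,\varphi(N)}.
\]
Hence every set $B\subset\{0,1\}^n\setminus\{\theta\}$ determined by $(\theta,Y)$ satisfies
\begin{equation}\label{eq:firstmoment}
\E[q(B)\mid\theta,Y,N]\le\frac{p(B)\,e^{-\Lambda}}{\mu\,\varphi(N)}.
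\end{equation}

\emph{Step 2: $q(\theta)=\chi+o_\Prob(1)$.} On $\{\chi=1\}$ this follows from \eqref{eq:clt} and \eqref{eq:firstmoment}, with $B$ the complement of $\{\theta\}$. For the other case, let $g$ be the conditional density of $T$ given $(Y,v)$. Then $q(\theta)=e^\Lambda\varphi(N)/g(T)$ and
\[
\Prob(g(T)\le n^{-2})\le\Prob(|T|>3\mu n)+6\mu/n\to0.
\]
By \eqref{eq:clt}, $q(\theta)=o_\Prob(1)$ on $\{\chi=0\}$.

\emph{Step 3: the posterior mean.} Let $m^*=\chi\theta+(1-\chi)m^0$. We claim that $\E|m-m^*|_n\to0$. On $\{\chi=1\}$ it suffices to note that $|m-\theta|_n\le1-q(\theta)$.

For the other case take $B=\{x\ne\theta:\langle x-m^0,\theta-m^0\rangle>n^{7/8}\}$. Hoeffding's inequality gives $p(B)\le\exp(-2n^{3/4})$, so $\E q(B)\to0$ by \eqref{eq:clt} and \eqref{eq:firstmoment}. Averaging over $x\sim q$,
\[
\tfrac1n\langle m-m^0,\theta-m^0\rangle\le q(\theta)+q(B)+n^{-1/8}.
\]
Taking the conditional expectation given $(Y,T,v)$ yields $|m-m^0|_n^2\le c+o_\Prob(1)$, where $c=\sum_xq(x)^2$. Now $c\ge q(\theta)^2$, and $\E[c-q(\theta)^2]=\E[q(\theta)(1-q(\theta))]\to0$ by Step 2. Thus $c=\chi+o_\Prob(1)$, and the claim follows.

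By averaging, there are deterministic vectors $v\in[1,2]^n$ for which $\E|m-m^*|_n\to0$. Fix them, and let $P$ be the law of $(\theta,Y,T)$.

\emph{Step 4: a covariance with unit diagonal.} For $n\ge16$, the continuous map
\[
(d_i)_i\mapsto\Big(1+\frac{d_i^2v_i^2}{\sigma^2+\sum_jd_jv_j^2}\Big)_i
\]
sends $[1,2]^n$ into $[1,1+16/n]^n$. By Brouwer's theorem it has a fixed point; let $D$ be the diagonal matrix with these entries. Then
\[
\Sigma_n=\big(D^{-1}+\sigma^{-2}vv^\top\big)^{-1}=D-\frac{Dvv^\top D}{\sigma^2+v^\top Dv}
\]
is positive definite with unit diagonal.

Let $\widetilde P$ be the law of $(\theta,Y,T)$ when the noise covariance of $Y$ is changed from $I$ to $D$. Under $\widetilde P$, the statistic $X=\Sigma_n(D^{-1}Y+\sigma^{-2}Tv)$ is sufficient, and $X\mid\theta\sim\N(\mu\theta,\Sigma_n)$. So the Lfdr vector of model \eqref{eq:model} is $\mathbf 1-\tilde m$, where $\tilde m(Y,T)$ is the posterior mean under $\widetilde P$.

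We have $\KL(\widetilde P\|P)=\frac12\sum_i(d_i-1-\log d_i)=O(1/n)$, so $\mathrm{TV}(P,\widetilde P)\to0$. Since $\tilde m$ minimizes the squared error under $\widetilde P$,
\[
\E_P|\tilde m-m|_n^2=\E_P|\theta-\tilde m|_n^2-\E_P|\theta-m|_n^2\le2\,\mathrm{TV}(P,\widetilde P).
\]
Regard $\chi$ and $m^*$ as fixed functions of $(\theta,Y)$. Let $\nu^1=\Bern(\pi_0)$, and let $\nu^0$ be the law of $1-m_1^0$ under $P$. Step 3 and the law of large numbers give $d(\nu_n,\nu^\chi)\to0$ in probability under $P$, and hence under $\widetilde P$. Likewise $\widetilde P(\chi=0)\to\omega$.

\emph{Step 5: the two limits.} Let $\bar\nu=\omega\nu^0+(1-\omega)\nu^1$. By Lemmas~\ref{lem:psi} and~\ref{lem:dual},
\[
\opt(\alpha)\to\T[\omega\psi_{\nu^0}+(1-\omega)\psi_{\nu^1}],\qquad\GCM(\alpha)\to\T[\psi_{\bar\nu}].
\]
Taking $u=\pi_1$ shows that $\psi_{\nu^1}=0$, and taking $u=1$ shows that $\psi_{\nu^0}(\lambda)\le\lambda\pi_0$. Since $\omega\pi_0=\alpha$, the first limit is zero.

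The measure $\bar\nu$ has mean $\pi_0$, and its atom at $1$ has mass exactly $(1-\omega)\pi_0$. Put $u_0=1-(1-\omega)\pi_0<1$. Then $a_{\bar\nu}(u_0)=\alpha/u_0>\alpha$, and $b_{\bar\nu}>0$ on $[0,u_0)$. Choose $u_1<u_0$ with $a_{\bar\nu}(u_1)>\alpha$, and let $\lambda=b_{\bar\nu}(u_1)/a_{\bar\nu}(u_1)\in(0,1/\alpha]$. Considering $u\le u_1$ and $u\ge u_1$ separately gives $\psi_{\bar\nu}(\lambda)\ge\lambda a_{\bar\nu}(u_1)>\lambda\alpha$. So the second limit is positive.\qed

\section{Extensions}\label{sec:ext}

\subsection{Random effect sizes}

The non-nulls need not share one mean. The next theorem allows the alternative to be any Gaussian location mixture with compactly supported mixing distribution, including two-sided ones.

\begin{theorem}\label{thm:effects}
Let $\beta_1,\dots,\beta_n$ be iid from a fixed law $G$ on $[-1,1]$, and let $\theta_i=\mathbf 1\{\beta_i\ne0\}$. Let $X\mid\beta\sim\N(\mu\beta,\Sigma_n)$, where $\Sigma_n$ has diagonal entries at most $1$. Suppose that $G$ has finite support, or that $\log(1/\lambda_{\min}(\Sigma_n))=o(\sqrt n)$. Then for all $\alpha\in(0,1]$ and $\mu_0<\infty$,
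\[
\int_0^{\mu_0}\Delta_n(\alpha;\mu)\,d\mu\to0.
\]
\end{theorem}

Now let $V_t=\beta+t^{-1/2}AZ_1$, and keep the definition $M(t)=\mmse(\theta\mid V_t)$. The I-MMSE identity controls only the posterior mean of $\beta$. We reach $\theta$ by induction on moments.

\begin{lemma}\label{lem:moments}
Fix $t,h>0$. If $I(\beta;S_n\mid V_t)=o(n)$, then $\mmse(\theta\mid V_t,S_n)\ge M(t+h)-o(1)$.
\end{lemma}

\begin{proof}
Let $Y_r=r\beta+AB_r$ with an independent Brownian motion $B$. Let $\mathcal F_r$ be generated by $V_t$ and $(Y_{r'})_{r'\le r}$, and let $\mathcal G_r=\mathcal F_r\vee\sigma(S_n)$. Products of vectors are coordinatewise, and $\langle x\rangle=\frac1n\sum_i\E x_i$. Put
\[
F_r^k=\E[\beta^k\mid\mathcal F_r],\qquad G_r^k=\E[\beta^k\mid\mathcal G_r],\qquad D_r^k=G_r^k-F_r^k.
\]
The functions $r\mapsto\E|F_r^k|_n^2$ and $r\mapsto\E|G_r^k|_n^2$ are bounded and nondecreasing. By Helly's theorem, every subsequence has a further subsequence along which they converge pointwise for all $k$, to limits $f_k$ and $g_k$. It suffices to argue along such a subsequence.

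We show that $f_k=g_k$ almost everywhere. Note that $\E|D_r^k|_n^2\to g_k(r)-f_k(r)$. For $k=1$ the claim follows from \eqref{eq:integrated} with $\beta$ in place of $\theta$, since $\tr(\Sigma_n\Cov\,\beta)\le n$.

Suppose it holds for $k$. Take $r>0$ such that $f_1(r)=g_1(r)$ and $f_k,f_{k+1},g_{k+1}$ are differentiable at $r$. Almost every $r$ qualifies. Take $\tau\in(0,1)$ with $f_k(r+\tau)=g_k(r+\tau)$. Let $U=(Y_{r+\tau}-Y_r)/\tau$ and $D=D_r^{k+1}$. The vector $U-\beta$ is centered and independent of $(\beta,\mathcal G_r)$, and $\langle U^4\rangle=O(\tau^{-2})$. Therefore
\begin{align*}
\E|D|_n^2&=\langle D\beta^{k+1}\rangle=\langle DU\beta^k\rangle=\langle DUG_{r+\tau}^k\rangle\\
&=\langle DUD_{r+\tau}^k\rangle+\langle DUF_r^k\rangle+\langle DU(F_{r+\tau}^k-F_r^k)\rangle.
\end{align*}
The first term tends to zero by the choice of $\tau$. The second equals $\langle DG_r^1F_r^k\rangle=\langle DD_r^1F_r^k\rangle$, because $\E[D\mid\mathcal F_r]=0$. It tends to zero by the choice of $r$.

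In the third term we may replace $D$ by $D-D_{r+\tau}^{k+1}$, because $\E[D_{r+\tau}^{k+1}\mid\mathcal F_{r+\tau}]=0$. Boundedness, orthogonality of martingale increments and differentiability at $r$ give
\[
\limsup_n\big\langle(D-D_{r+\tau}^{k+1})^4\big\rangle=O(\tau),\qquad\lim_n\big\langle(F_{r+\tau}^k-F_r^k)^2\big\rangle=O(\tau).
\]
By H\"older's inequality, $g_{k+1}(r)-f_{k+1}(r)=O(\tau^{1/4}\tau^{-1/2}\tau^{1/2})$. Letting $\tau\to0$ completes the induction.

Polynomials are dense in $L^2(G)$. So for almost every $r\in(0,h)$ we have $\E|\E[\theta\mid\mathcal G_r]-\E[\theta\mid\mathcal F_r]|_n^2\to0$. For such $r$,
\[
\mmse(\theta\mid V_t,S_n)\ge\mmse(\theta\mid\mathcal G_r)=M(t+r)-o(1)\ge M(t+h)-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:effects}]
Fix $t=\mu^2$ and $s\in(0,1]$, and repeat the construction of Lemma~\ref{lem:couple} with $\beta$ in place of $\theta$. Marton's inequality \cite{Mar86} states that a product law $P$ and any law $Q$ can be coupled with expected Hamming distance at most $\sqrt{n\KL(Q\|P)/2}$. So we can arrange that $\beta$ and $\beta'$ differ in at most $\sqrt n$ coordinates on average.

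If $G$ has finite support, take $\xi=\beta'-\beta$. Otherwise, obtain $\xi$ by rounding each coordinate of $\beta'-\beta$ towards zero to a multiple of $\sqrt{\lambda_{\min}(\Sigma_n)/n}$. In that case add $\sqrt{t_1/s}\,A^{-1}(\beta'-\beta-\xi)$ to the shift $w$. This vector has squared norm at most $t_1/s$.

In both cases $V'=V_{t_1}+\xi+\sqrt{s/t_1}\,AR$ and $I(\Xi;R)=O(1)$. Each $\xi_i$ has at most $q$ possible nonzero values, where $\log q=o(\sqrt n)$. Gibbs' inequality with the weights $(nq)^{-\#\{i:x_i\ne0\}}$ gives $H(\xi)\le1+\sqrt n\log(nq)=o(n)$. Thus $I(\beta;S\mid V_{t_1})=o(n)$ for every sequence of densities $f\le2$.

By Lemma~\ref{lem:moments}, \eqref{eq:hat} holds with $e_2=o(1)$ along every such sequence, and hence uniformly in $f$. The rest of the proof of Proposition~\ref{prop:conc} is unchanged, with $e_1=n^{-1/2}$. Lemmas~\ref{lem:chain} and~\ref{lem:dual} then give, for each $\mu$,
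\[
\Delta_n(\alpha;\mu)\le\frac C\alpha J_s(\mu)^{1/5}+o(1),
\]
with a universal constant $C$. A change of variables gives $\int_0^{\mu_0}J_s\le s\mu_0$. Since $\Delta_n\le1$, dominated convergence and Jensen's inequality yield $\limsup_n\int_0^{\mu_0}\Delta_n\le C\mu_0s^{1/5}/\alpha$. Let $s\to0$.
\end{proof}

\subsection{Hidden Markov models and stationary processes}

Under stationarity, the ergodic theorem can take the place of Proposition~\ref{prop:conc}, and the observations need not be Gaussian. The passage to the Lfdr given the doubly infinite sequence is standard for hidden Markov models; see \cite{SC09,ACG22}.

\begin{theorem}\label{thm:stationary}
Let $(\theta_i,X_i)_{i\in\mathbb Z}$ be stationary, and test $\theta_1,\dots,\theta_n$ from $X_1,\dots,X_n$. Let $W_i^\infty=\Prob(\theta_i=0\mid(X_j)_{j\in\mathbb Z})$, and let $\nu$ be the conditional law of $W_0^\infty$ given the invariant $\sigma$-field. Then $\opt(\alpha)\to\T[\E\psi_\nu]$ for every $\alpha\in(0,1]$. If the process is ergodic, then $\Delta_n(\alpha)\to0$.
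\end{theorem}

\begin{proof}
For $k<i\le n-k$, stationarity and the projection property of conditional expectation give
\[
\E(W_i-W_i^\infty)^2\le\E\big(\Prob(\theta_0=0\mid X_{-k},\dots,X_k)-W_0^\infty\big)^2.
\]
The right side tends to zero as $k\to\infty$, by martingale convergence. Hence $\frac1n\sum_{i\le n}\E(W_i-W_i^\infty)^2\to0$. By Birkhoff's theorem, the empirical distribution of $W_1^\infty,\dots,W_n^\infty$ converges weakly to $\nu$ almost surely. So $\E\,d(\nu_n,\nu)\to0$, and the first claim follows from Lemmas~\ref{lem:psi} and~\ref{lem:dual}. In the ergodic case $\nu$ is deterministic, so $\E\,d(\nu_n,\bar\nu_n)\le2\E\,d(\nu_n,\nu)\to0$, and \eqref{eq:gap} applies.
\end{proof}

For iid pairs this recovers the limit in \cite[Theorem 1]{NW23}. A hidden Markov model driven by a stationary irreducible chain is ergodic. The question in \cite{NW23} about such models therefore has a positive answer, for arbitrary emission laws.

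\section{Conclusions and Discussions}\label{sec:discussion}

Under any Gaussian correlation, the optimal FDR-FNR tradeoff is close to the convex minorant of the marginal tradeoff, except near a phase transition of the underlying estimation problem. Away from such transitions, the data are needed only to rank the hypotheses, and the number of rejections can be drawn beforehand. At a transition, the data may be highly informative in some realizations and not in others, and the formula can fail.

Several questions remain. We have not optimized the exponent $1/40$, and Theorem~\ref{thm:effects} comes without a rate. For general $\Sigma$ the marginal tradeoff is determined by $\bar\nu_n$, for which we give no closed form. Finally, the oracle uses the known joint law and the exact Lfdr, which may be expensive to compute.

\appendix
\section{Proofs of auxiliary results}

\subsection{Proof of Lemma~\ref{lem:psi}}\label{app:psi}

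(a) Let $\tau=\|L_\nu-L_{\nu'}\|_\infty^{1/2}$, which we may assume lies in $(0,1]$. For each $u$ we find $u'$ with $a_{\nu'}(u')\le a_\nu(u)+2\tau$ and $b_{\nu'}(u')\le b_\nu(u)+2\tau$.
\begin{itemize}
\item If $\tau\le u\le1-\tau$, take $u'=u$.
\item If $u<\tau$, take $u'=0$ and use $b_{\nu'}(0)\le b_\nu(0)+\tau^2\le b_\nu(u)+u+\tau^2$.
\item If $u>1-\tau$, take $u'=1$ and use $a_{\nu'}(1)\le a_\nu(1)+\tau^2\le a_\nu(u)+1-u+\tau^2$.
\end{itemize}
Hence $\psi_{\nu'}(\lambda)-\psi_\nu(\lambda)\le2(1+\lambda)\tau\le4\tau/\alpha$. Exchanging $\nu$ and $\nu'$ gives the claim.

(b) On $((k-1)/n,k/n)$ the quantile function is a constant $w$. There $a_\nu(u)=w-c_1/u$ and $b_\nu(u)=1-w-c_2/(1-u)$, with $c_1,c_2\ge0$. Both functions are concave. The conventions $a_\nu(0)=b_\nu(1)=0$ can only lower an endpoint value, so concavity holds on the closed interval. The minimum of $b_\nu+\lambda a_\nu$ over it is therefore at an endpoint.\qed

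\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

The function $h=g_\nu-g_{\bar\nu}$ is $1$-Lipschitz and $h(0)=0$. Fix $j\ge1$, and let $x_k=h(k2^{-j})-h((k-1)2^{-j})$ for $1\le k\le2^j$. For any signs $\zeta_k$, we have $\sum_k\zeta_kx_k=\int\phi\,d(\nu-\bar\nu)$ with the $1$-Lipschitz function
\[
\phi(w)=\sum_k\zeta_k\big[(k2^{-j}-w)_+-((k-1)2^{-j}-w)_+\big].
\]
For independent uniform signs, Jensen's inequality gives $\max_k|x_k|\le\E_\zeta|\sum_k\zeta_kx_k|$. Hence $\E\max_k|x_k|\le\rho$ at every level $j$. Expanding $c\in[0,1)$ in binary to $l$ digits uses at most one increment from each level, so $\E\|h\|_\infty\le l\rho+2^{-l}$. For $0<\rho<1$ take $l=\lceil\log_2(1/\rho)\rceil$. The other cases are immediate.\qed

\subsection{Proof of Proposition~\ref{prop:factor}}\label{app:factor}

Let $\Sigma^{(1)}=\Sigma_n$ and $\Sigma^{(2)}=\sigma_0^2I$. Obtain $\Sigma^{(0)}$ from $\Sigma_n$ by truncating its eigenvalues from above at $\sigma_0^2$. Fix $t>0$, and let $V^{(0)}\mid\theta\sim\N(\theta,\Sigma^{(0)}/t)$. For $k=1,2$ let $V^{(k)}=V^{(0)}+S^{(k)}$, with independent $S^{(k)}\sim\N(0,(\Sigma^{(k)}-\Sigma^{(0)})/t)$. Write $M_k(t)=\mmse(\theta\mid V^{(k)})$.

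We have $\mmse(\theta\mid V^{(k)},S^{(k)})=M_0(t)$ and
\[
I(\theta;S^{(k)}\mid V^{(k)})\le I(V^{(k)}-\theta;S^{(k)})=\tfrac12\log\frac{\det\Sigma^{(k)}}{\det\Sigma^{(0)}}=o(n).
\]
By Lemma~\ref{lem:side}, for all fixed $t,h>0$ and $k=1,2$,
\[
M_k(t+h)-o(1)\le M_0(t)\le M_k(t).
\]
The function $M_2$ is continuous and does not depend on $n$. The case $k=2$ therefore gives $M_0\to M_2$ pointwise, and the case $k=1$ then gives $M_1\to M_2$. By orthogonality,
\[
\E\big|\E[\theta\mid V^{(k)}]-\E[\theta\mid V^{(0)}]\big|_n^2=M_k(t)-M_0(t)\to0.
\]
At $t=\mu^2$, the Lfdr vector is thus within $o_\Prob(1)$, in $|\cdot|_n$, of the iid Lfdr vector of the independent model. If $\nu$ is the law of one coordinate of the latter, then $\E\,d(\nu_n,\nu)\to0$. Lemmas~\ref{lem:psi} and~\ref{lem:dual} complete the proof.\qed

\end{document}
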